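\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}

\title{Undominated forecasts and the necessity of proper scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under a proper scoring rule, the undominated forecasts are exactly the coherent ones. We prove a converse. Let a continuous penalty reward movement toward the truth, treat events symmetrically, and give verdicts that are stable under repetition. If it never allows a coherent forecast to be dominated, then it becomes strictly proper after an increasing change of scale at each outcome. Neither additivity, convexity nor differentiability is assumed.
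\end{abstract}

\section{Introduction}

A penalty says how badly a list of probability estimates has fared once the facts are known. Here are two things one might ask of it.
\begin{itemize}
\item It should be \emph{proper}: a forecaster who minimizes her expected penalty should find it best to report the probabilities she actually holds.
\item It should \emph{protect coherence}: if a forecast obeys the probability calculus, no other forecast should be sure to do at least as well.
\end{itemize}
The first property implies the second. \citet{Predd09} showed that sums of continuous proper scores do more: they also expose every incoherent forecast to a coherent rival that is sure to do better. Their theorem is widely used as an argument for the probability calculus, with propriety as its main premise.

That premise looks much stronger than the argument requires. Propriety involves averaging penalties across outcomes, while domination only compares forecasts within one outcome at a time. So we ask: \emph{which penalties, proper or not, make the theorem of Predd et al.\ true?} Our answer, Theorem~\ref{main}, is that under three qualitative conditions they are just the proper penalties, read on a distorted scale. The scale on which expectations should be taken can be reconstructed from the comparisons alone.

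Section~\ref{intuitive} illustrates the question and reviews earlier work, and Section~\ref{frame} states the result. The proof rests on three propositions, which are stated in Section~\ref{three}, applied in Section~\ref{mainproof} and proved in Section~\ref{proofs}. The last section treats extensions, limits of the result, and open questions.

\section{Intuitive account of concepts}\label{intuitive}

Exactly one of three horses will win a race. You give each a chance of $1/3$. One rival gives each $.2$, and another gives each $.4$. Only your forecast is \textbf{coherent}. Code a win by $1$ and a loss by $0$, and call the gap between an estimate and the result an error. Table~\ref{tab} shows four ways to combine the three errors into a \textbf{penalty}. By symmetry, it does not matter which horse wins.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & \multicolumn{3}{c}{Estimate for each horse}\\
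Penalty & $.2$ & $1/3$ & $.4$\\ \hline
sum of squared errors & $.720$ & $\mathbf{.667}$ & $.680$\\
sum of absolute errors & $\mathbf{1.200}$ & $1.333$ & $1.400$\\
sum of cubed absolute errors & $.528$ & $.370$ & $\mathbf{.344}$\\
Euclidean distance & $.849$ & $\mathbf{.816}$ & $.825$
\end{tabular}
\caption{Four penalties, with the best of three forecasts in bold}\label{tab}
\end{table}

The first penalty is proper. The next two are not, and under each of them you are \textbf{dominated}: an incoherent rival does better whatever happens. The fourth is also improper, since for a single event it is the absolute error. Yet it never lets a coherent forecast be dominated, because it is the square root of the first and so ranks forecasts in the same way. We could even take the square root at one outcome and the logarithm at another. Call such penalties \textbf{equivalent}. The most that a converse can assert is equivalence to a proper penalty.

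Why should even that be true? Suppose the same forecast is issued for many rounds, so that an outcome is summarized by a vector of frequencies. Each frequency vector ranks the forecasts. If coherence is protected, the frequency vectors that prefer one forecast to a very close neighbor must fill out nearly a half-space. We shall deduce that the ranking by the midpoint of two frequency vectors depends, locally, only on the scores at the two ends. In three or more dimensions these dependences overlap so much that they can hold together only if, on suitable scales, the score at each midpoint is the average of the scores at the ends. This is where expectation comes from.

The connection between coherence and domination goes back to \citet{deFinetti74}, for squared error. \citet{Lindley82} considered sums of smooth scores, proper or not, and showed that the undominated forecasts are those that a certain transformation makes coherent. For smooth sums, his analysis essentially settles our question. The theorem of \citet{Predd09} was extended to discontinuous rules, under suitable conditions, by \citet{SSK09}. It was freed from additivity by \citet{Pettigrew22} and \citet{Nielsen22}, and \citet{Pruss24} determined exactly which proper rules yield domination. These extensions retain propriety as a hypothesis.

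Closest to our question is \citet{Joyce09}, who proposed replacing propriety by the weaker demand that coherent forecasts be undominated. He called this \emph{coherent admissibility}, and used it to prove a domination theorem for forecasts on a finite partition. Our result shows that when the demand is made for all finite lists of events, and the three conditions hold, the weakening admits no new way of ranking forecasts.

Two other lines of work are relevant. Bregman divergences have been characterized through properties of their expected values \citep{Savage71,BGW05,AF12,Heskes25}; these results take the numerical scale as given. In geometry, \citet{Fejer22} noted that the points undominated for Euclidean distance to a set form its closed convex hull, and \citet{Phelps58} showed that this singles out the Euclidean norms in dimension three and above. As for tools, we borrow the repetition axiom and the passage to rational frequencies from \citet{Young75} and \citet{GS03}. Those authors also assume that two samples which agree on a comparison still agree when pooled. We have no such axiom, and most of the proof goes into doing without it. Our main external tool is the theorem of \citet{Debreu60} on additive representation.

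\section{Framework and Main Result}\label{frame}

An \textbf{event vector} is a list $(E_1,\dots,E_n)$ of subsets of a sample space $\Omega$, none of them empty or equal to $\Omega$. Both $n\ge1$ and $\Omega$ may vary. Elements of $\{0,1\}^n$ are called \textbf{outcomes}. Each $\omega\in\Omega$ yields the outcome that records which $E_i$ contain it, and $V$ denotes the set of outcomes so obtained.

A \textbf{forecast} is a point of $U_n=(0,1)^n$. (For the estimates $0$ and $1$, see Section~\ref{boundary}.) It is \textbf{coherent} if its coordinates are the probabilities of the $E_i$ under some probability measure. This holds if and only if it lies in the convex hull $\conv V$ \citep[Proposition 1]{Predd09}. We write $x^k$ for $k$ copies of a vector $x$ placed end to end, and $\one$ for $(1,\dots,1)$.

\begin{defn}
A \textbf{penalty} assigns a real number $P(v,f)$, continuous in $f$, to every $v\in\{0,1\}^n$ and $f\in U_n$, for every $n\ge 1$. We say that $g$ \textbf{beats} $f$ at $v$ if $P(v,g)<P(v,f)$. Given an event vector, $g$ \textbf{strongly dominates} $f$ if it beats $f$ at every $v\in V$, and \textbf{weakly dominates} $f$ if $P(v,g)\le P(v,f)$ for every $v\in V$.
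\end{defn}

\begin{defn}
Two real functions on a set \textbf{agree} if they order its points in the same way, that is, if one is a strictly increasing function of the other. Penalties $P$ and $P'$ are \textbf{equivalent} if $P(v,\cdot)$ and $P'(v,\cdot)$ agree for every outcome $v$.
\end{defn}

Equivalent penalties have the same domination relations. The next three conditions are likewise unaffected by equivalence.

\begin{defn}
A penalty is \textbf{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] \emph{Truth-directedness.} Moving one coordinate $f_i$ closer to $v_i$ strictly lowers $P(v,f)$.
\item[(R2)] \emph{Symmetry.} If $g$ beats $f$ at $v$, then $\sigma g$ beats $\sigma f$ at $\sigma v$ for every permutation $\sigma$ of the coordinates.
\item[(R3)] \emph{Stability under repetition.} If $g$ beats $f$ at $v$, and $w$ is any outcome of the same length, then $g^{k+1}$ beats $f^{k+1}$ at $(v^k,w)$ for all large $k$.
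\end{enumerate}
\end{defn}

Condition (R3) says that a victory repeated often enough is not overturned by one further round. All four penalties of Table~\ref{tab} are regular. So is every sum $\sum_i s(v_i,f_i)$ in which $s(0,\cdot)$ and $-s(1,\cdot)$ are continuous and strictly increasing; this covers the sums of a proper scoring rule studied by Predd et al. So is every truth-directed penalty given by a fixed continuous function of finitely many averages $\frac1n\sum_i t_j(v_i,f_i)$ with $t_j$ continuous.

\begin{defn}
A penalty is \textbf{proper} if, for every $n$ and every probability distribution $\mu$ on $\{0,1\}^n$ with mean $p\in U_n$, the function $f\mapsto\sum_v\mu(v)P(v,f)$ has its only minimum at $p$. A \textbf{proper scoring rule} is a continuous function on $\{0,1\}\times(0,1)$ with this property for $n=1$.
\end{defn}

For a differentiable, strictly convex function $\Phi$ on an open convex set $U\subseteq\R^n$, put
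\[
B_\Phi(q,f)=-\Phi(f)-\nabla\Phi(f)\cdot(q-f)\qquad(q\in\R^n,\ f\in U).
\]
This is affine in $q$. For $q\in U$, the difference $d_\Phi(q,f)=B_\Phi(q,f)-B_\Phi(q,q)$ is the \textbf{Bregman divergence} of $\Phi$. It is positive unless $f=q$.

\begin{thm}\label{main}
For a regular penalty $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every event vector, no coherent forecast is weakly dominated by a different forecast.
\item[(b)] Statement (a) holds, and for every event vector each incoherent forecast is strongly dominated by a coherent one.
\item[(c)] $P$ is equivalent to a proper penalty.
\item[(d)] $P$ is equivalent to the penalty $B_{\Phi_n}(v,f)$, where the $\Phi_n:U_n\to\R$ are differentiable, strictly convex and symmetric, and $\Phi_{nk}(f^k)=\Phi_n(f)$ for all $n$, $k$ and $f$.
\end{enumerate}
\end{thm}

Statement (b) is the conclusion of the theorem of Predd et al. The new implication is from (a) to (d). It shows, for example, that the outcomes at which one forecast beats another are always cut out by a linear inequality.

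For $\Phi_n$ as in (d), symmetry and the chain rule give $\nabla\Phi_{nk}(f^k)=\frac1k(\nabla\Phi_n(f))^k$. Hence, for outcomes $w_1,\dots,w_k$ of length $n$,
\begin{equation}\label{average}
B_{\Phi_{nk}}\big((w_1,\dots,w_k),f^k\big)=B_{\Phi_n}\Big(\frac{w_1+\dots+w_k}{k},\,f\Big).
\end{equation}
Thus (R2) and (R3) are themselves consequences of (d).

The proper penalty need not be a sum. Sums are picked out by one more condition on comparisons, which gives a description of the penalties of Predd et al.\ that mentions neither addition nor expectation.

\begin{cor}\label{sums}
A regular penalty is equivalent to $\sum_i s(v_i,f_i)$ for some proper scoring rule $s$ if and only if it satisfies Theorem~\ref{main}(a) and
\begin{enumerate}
\item[(I)] when $f_i=g_i$, whether $g$ beats $f$ at $v$ does not depend on $v_i$.
\end{enumerate}
\end{cor}

\begin{proof}
Such sums satisfy (I) and are proper, so they satisfy (a). Conversely, take $\Phi_n$ as in (d), and let $f\ne g$ with $f_i=g_i$. The affine function $\ell(q)=B_{\Phi_n}(q,g)-B_{\Phi_n}(q,f)$ is positive at $f$ and negative at $g$, so it vanishes somewhere in $U_n$. If its $q_i$-coefficient were nonzero, it would take opposite signs at two rational points of $U_n$ differing only in coordinate $i$. These are the averages of two lists of $k$ outcomes that differ only in copies of coordinate $i$. By \eqref{average}, this contradicts (I) for $f^k$ and $g^k$.

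So $\partial_i\Phi_n(f)=\partial_i\Phi_n(g)$ whenever $f_i=g_i$. With $\varphi=\Phi_1$ we get $\partial_i\Phi_n(f)=\partial_i\Phi_n(f_i\one)=\varphi'(f_i)/n$, whence $\Phi_n(f)=\frac1n\sum_i\varphi(f_i)$. Take $s=B_\varphi$.
\end{proof}

For a regular proper penalty that violates (I), add $\frac12\big(\frac1n\sum_i(f_i-v_i)\big)^2$ to the average logarithmic score.

\section{Three Propositions}\label{three}

The first proposition converts a penalty into a family of rankings indexed by frequencies. A point of $\R^n$ is called rational if all its coordinates are.

\begin{defn}\label{admissible}
Let $K\subseteq\R^n$ be convex with nonempty interior $U$, and let $Q$ be the set of rational points of $K$. A family $(D_q)_{q\in Q}$ of continuous real functions on $U$ is \textbf{admissible} if, for all distinct $f,g\in U$:
\begin{enumerate}
\item[(A1)] $f\notin\conv\{q\in Q: D_q(g)\le D_q(f)\}$.
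\item[(A2)] If $q,z\in Q$ and $D_q(g)<D_q(f)$, then $D_{q_m}(g)<D_{q_m}(f)$ for all large integers $m$, where $q_m=(mq+z)/(m+1)$.
\end{enumerate}
\end{defn}

\begin{prop}\label{freq}
Let $P$ be regular. For each rational $q\in[0,1]^n$, choose a list $w=(w_1,\dots,w_k)$ of outcomes of length $n$ with average $q$, and put $D_q(f)=P(w,f^k)$. Different choices give functions that agree. Moreover, $D_q$ agrees with $f\mapsto D_{\sigma q}(\sigma f)$ for each permutation $\sigma$, and with $f\mapsto D_{q^m}(f^m)$ for each $m$. If $P$ satisfies Theorem~\ref{main}(a), then $(D_q)$ is admissible.
\end{prop}

The second proposition carries most of the weight. Write $\alpha\sim_f\beta$ if the functions $\alpha$ and $\beta$ agree on some neighborhood of $f$.

\begin{prop}\label{rigid}
Let $(D_q)$ be admissible, with $n\ge3$. There is a differentiable, strictly convex $\Phi:U\to\R$ such that
\begin{equation}\label{local}
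D_q\sim_f B_\Phi(q,\cdot)\qquad\text{for all } f\in U \text{ and } q\in Q\setminus\{f\}.
\end{equation}
It is unique up to a positive factor and the addition of an affine function.
\end{prop}

The third turns local agreement into agreement.

\begin{prop}\label{global}
Let $\alpha,\beta:U_n\to\R$ be continuous. Suppose that for each $i$, $\alpha$ is either strictly increasing or strictly decreasing in coordinate $i$. If $\alpha\sim_f\beta$ for every $f\in U_n$, then $\alpha$ and $\beta$ agree.
\end{prop}

\section{Proof of Theorem \ref{main}}\label{mainproof}

\noindent\textbf{From (a) to (d).}
For $n\ge3$, Propositions~\ref{freq} and \ref{rigid} give a function $\Phi_n$ on $U_n$ satisfying \eqref{local}. We make it unique by requiring that it and its gradient vanish at $\frac12\one$, and that $\Phi_n(\frac14\one)=1$.

Let $\Psi(f)=\Phi_{nk}(f^k)$, where $nk\ge3$. This function is differentiable, strictly convex and normalized in the same way. By the chain rule, $B_\Psi(q,f)=B_{\Phi_{nk}}(q^k,f^k)$. Proposition~\ref{freq} therefore shows that $\Psi$ satisfies \eqref{local} on $U_n$. If $n\ge3$, uniqueness gives $\Psi=\Phi_n$, and the same reasoning gives $\Phi_n\circ\sigma=\Phi_n$. For $n=1,2$, define $\Phi_n(f)=\Phi_{3n}(f^3)$. Then \eqref{local} and symmetry hold for all $n$, and $\Phi_{nk}(f^k)=\Phi_{3nk}(f^{3k})=\Phi_{3n}(f^3)=\Phi_n(f)$.

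For an outcome $v$ we may take $D_v=P(v,\cdot)$. Since $v\notin U_n$, we have $P(v,\cdot)\sim_f B_{\Phi_n}(v,\cdot)$ at every $f\in U_n$. By (R1) and Proposition~\ref{global}, the two functions agree.

\medskip
\noindent\textbf{The other implications.}
Since $B_\Phi$ is affine in its first argument, its expectation under a distribution with mean $p$ is $B_\Phi(p,\cdot)$. So (d) implies (c). If $f\in\conv V$ is weakly dominated by $g\neq f$, then averaging over a distribution on $V$ with mean $f$ contradicts propriety. So (c) implies (a). Trivially (b) implies (a).

It remains to derive the second half of (b) from (d). We use the projection argument of Predd et al., modified so as to stay inside the open cube. Write $\Phi=\Phi_n$ and $Z=\conv V$, let $f\in U_n\setminus Z$, and put $h=d_\Phi(\cdot,f)$. Choose a closed ball around $f$ inside $U_n\setminus Z$, and let $\delta>0$ be the minimum of $h$ on its boundary. By convexity, $h\ge\delta$ on $Z\cap U_n$.

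The average $z$ of the points of $V$ lies in $U_n$, because no event is empty or equal to $\Omega$. Choose $\epsilon\in(0,1)$ with $\epsilon h(z)<\delta$. Let $g$ minimize $h$ on the compact convex set $Z_\epsilon=(1-\epsilon)Z+\epsilon z\subseteq Z\cap U_n$. The affine function $\ell(y)=B_\Phi(y,f)-B_\Phi(y,g)$ is the tangent to $h$ at $g$. Hence $\ell\ge h(g)\ge\delta$ on $Z_\epsilon$, and $\ell(z)\le h(z)$. For $v\in V$ it follows that
\[
(1-\epsilon)\ell(v)=\ell\big((1-\epsilon)v+\epsilon z\big)-\epsilon\ell(z)\ge\delta-\epsilon h(z)>0 .
\]
So the coherent forecast $g$ strongly dominates $f$. \hfill\qed

\section{Proofs of Propositions \ref{freq}--\ref{global}}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{freq}]
We first show that $f\mapsto P(v,f)$ and $f\mapsto P(v^m,f^m)$ agree. If not, there are $f,g$ such that one of the functions is strictly smaller at $g$ than at $f$, while the other is at least as large at $g$ as at $f$. Move $f$ slightly toward $v$. By continuity and (R1), both inequalities are now strict. Apply (R3) to each, with $w=v$ and $w=v^m$ respectively. For large $k$ this gives opposite strict inequalities between $P(v^{mk},f^{mk})$ and $P(v^{mk},g^{mk})$, which is absurd.

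Two lists with average $q$ may therefore be replicated to a common length $k$ without changing the orderings they define. Each then has $kq_i$ ones among the $k$ copies of coordinate $i$. So they differ by a permutation that fixes every vector $f^k$, and (R2) shows that the orderings coincide. The list $(\sigma w_1,\dots,\sigma w_k)$ has average $\sigma q$, so (R2) also gives the claim about $\sigma q$. The claim about $q^m$ holds because $(w_1^m,\dots,w_k^m)$ can be read either as a list with average $q^m$ or as a list with average $q$.

For (A2), take lists $w,w'$ of equal length with averages $q,z$. Then $(w^m,w')$ has average $q_m$, and (R3) applies.

For (A1), suppose $f=\sum_{q\in S}a_q q$ is a finite convex combination of rational points with $D_q(g)\le D_q(f)$. Let $k$ be a common denominator of their coordinates. Let $\Omega$ consist of all lists of $k$ outcomes whose average is in $S$. Take as events the $nk$ sets on which a given entry of the list equals $1$. Draw $q\in S$ with probability $a_q$, and then draw a list with average $q$ uniformly. Every copy of coordinate $i$ equals $1$ with probability $\sum_q a_qq_i=f_i\in(0,1)$. So we have an event vector for which $f^k$ is coherent. But $g^k\ne f^k$ weakly dominates it, contrary to (a).
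\end{proof}

Proposition~\ref{rigid} requires three lemmas. In all of them $(D_q)$ is an admissible family and $n\ge3$. The first is our substitute for differentiation.

\begin{lem}\label{sep}
Let $f_k\ne g_k$ be points of $U$, with both sequences converging to $f\in U$. After passing to a subsequence, there is a vector $\nu\ne0$ with the following property. For every $q\in Q$ with $\nu\cdot(q-f)\ne0$, the difference $D_q(g_k)-D_q(f_k)$ is eventually nonzero and has the sign of $\nu\cdot(q-f)$.
\end{lem}

\begin{proof}
By (A1) and the separation theorem, there are unit vectors $\nu_k,\nu_k'$ such that, for $q\in Q$,
\begin{align*}
D_q(g_k)\le D_q(f_k)\ &\Longrightarrow\ \nu_k\cdot(q-f_k)\le0,\\
D_q(f_k)\le D_q(g_k)\ &\Longrightarrow\ \nu'_k\cdot(q-g_k)\le0 .
\end{align*}
Pass to a subsequence with $\nu_k\to\nu$ and $\nu'_k\to\nu'$. The difference is eventually positive if $\nu\cdot(q-f)>0$, and eventually negative if $\nu'\cdot(q-f)>0$. So these two open half-spaces share no point of $Q$. Since $Q$ is dense in a neighborhood of $f$, this forces $\nu'=-\nu$.
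\end{proof}

Call $p_1,\dots,p_r\in Q$ \textbf{free at $f$} if the vectors $p_j-f$ are linearly independent. For $f\in U$, any free list extends to a free list of $n$ points of $Q$.

\begin{lem}\label{chart}
Let $p_1,\dots,p_n$ be free at $f\in U$, and put $x_j=D_{p_j}$.
\begin{enumerate}
\item[(i)] The map $x=(x_1,\dots,x_n)$ takes some open neighborhood of $f$ homeomorphically onto an open subset of $\R^n$.
\item[(ii)] Let $q\in Q$ be a convex combination of $p_1,\dots,p_r$ with positive weights. Then $D_q=F(x_1,\dots,x_r)$ near $f$, where $F$ is continuous on an open box and strictly increasing in each argument.
\end{enumerate}
\end{lem}

\begin{proof}
If $x$ were injective on no neighborhood of $f$, there would be $f_k\ne g_k$ tending to $f$ with $x(f_k)=x(g_k)$. The vector $\nu$ of Lemma~\ref{sep} would then be orthogonal to every $p_j-f$, which is impossible. So (i) follows from Brouwer's invariance of domain, according to which a continuous injection from an open subset of $\R^n$ into $\R^n$ is an open map.

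Choose a neighborhood $N$ of $f$ that $x$ maps homeomorphically onto an open box, and at each point of which the $p_j$ are free. For $z\in\R^n$ and $h\in N$, define $\lambda_j(z,h)$ by
\[
z-h=\sum_j\lambda_j(z,h)\,(p_j-h).
\]
These coefficients are affine in $z$ and continuous in $h$. A \emph{$j$-arc} is a curve in $N$ along which $x_j$ increases through an open interval while the other $x_i$ stay fixed.

\emph{Claim. If $z\in Q$ and $\lambda_j(z,\cdot)$ is positive on a $j$-arc, then $D_z$ strictly increases along it. If $\lambda_j(z,\cdot)$ is negative, $D_z$ strictly decreases.}

It suffices to prove this near each point $h$ of the arc. If the first assertion fails near $h$, the arc contains points $f_k,g_k\to h$ with $x_j(g_k)>x_j(f_k)$ and $D_z(g_k)\le D_z(f_k)$. Apply Lemma~\ref{sep} at $h$. We get $\nu\cdot(p_i-h)=0$ for $i\ne j$, and $\nu\cdot(p_j-h)\ge0$. The last inequality is strict because $\nu\ne0$. Hence $\nu\cdot(z-h)=\lambda_j(z,h)\,\nu\cdot(p_j-h)>0$, so $D_z(g_k)>D_z(f_k)$ eventually, a contradiction. The second assertion is proved in the same way.

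For $j\le r$, $\lambda_j(q,\cdot)$ is the weight of $p_j$ in $q$, so $D_q$ strictly increases along $j$-arcs. For $j>r$ we have $\lambda_j(q,\cdot)=0$. Given $h\in N$, choose $z\in Q$ with $\lambda_j(z,h)>0$, and a short $j$-arc through $h$ on which this coefficient stays positive. On that arc $\lambda_j(q_m,\cdot)=\lambda_j(z,\cdot)/(m+1)>0$ for every $m$. So every $D_{q_m}$ increases along it, and by (A2) $D_q$ is nondecreasing along it. Choosing instead $\lambda_j(z,h)<0$ shows that $D_q$ is also nonincreasing along a short $j$-arc through $h$. Thus $D_q$ is locally constant, hence constant, along every $j$-arc. This proves (ii).
\end{proof}

Fix $f\in U$, and identify two functions if they are equal near $f$. A \textbf{gauge} for $q\in Q\setminus\{f\}$ is a continuous function $u$, defined near $f$, with $u(f)=0$ and $u\sim_f D_q$. On a small ball around $f$, the functions $u$ and $D_q$ are related by an increasing bijection between intervals, which is necessarily a homeomorphism. So Lemma~\ref{chart}(i) has the following consequence.
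\begin{enumerate}
\item[(O)] If $u_1,\dots,u_r$ are gauges for the members of a free list, then the image under $(u_1,\dots,u_r)$ of any neighborhood of $f$ contains a neighborhood of $0\in\R^r$.
\end{enumerate}

We shall use the following case of a theorem of \citet[Theorem 3]{Debreu60}.
\begin{quote}
Let $F$ be continuous on a product of three open intervals and strictly increasing in each variable. Suppose that the ordering $F$ induces on any two variables is independent of the value at which the third is held. Then $F$ agrees with $\alpha_1(x_1)+\alpha_2(x_2)+\alpha_3(x_3)$ for some continuous functions $\alpha_i$.
\end{quote}

\begin{lem}\label{add}
\leavevmode
\begin{enumerate}
\item[(i)] Let $p_1,p_2,p_3$ be free at $f$, and let $t_1,t_2,t_3$ be positive rationals. There are gauges $u_i$ for $p_i$ such that, for every nonempty $I\subseteq\{1,2,3\}$, the sum $\sum_{i\in I}u_i$ is a gauge for $q_I=\sum_{i\in I}t_ip_i\big/\sum_{i\in I}t_i$.
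\item[(ii)] Let $p,q$ be free at $f$. Let $u,w$ be gauges for $p$, and $u',w'$ gauges for $q$. If $u+u'\sim_f w+w'$, then $(w,w')=(cu,cu')$ for a constant $c>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $x_i=D_{p_i}$. Apply Lemma~\ref{chart}(ii) to the free lists $(p_1,p_2,p_3)$, $(p_1,p_2)$ and $(q_{12},p_3)$. Near $f$ we obtain
\[
D_{q_{123}}=F(x_1,x_2,x_3),\qquad D_{q_{12}}=F_{12}(x_1,x_2),\qquad D_{q_{123}}=H(D_{q_{12}},x_3),
\]
with $F,F_{12},H$ continuous and strictly increasing in each argument. By Lemma~\ref{chart}(i), the identity $F(x_1,x_2,x_3)=H(F_{12}(x_1,x_2),x_3)$ holds on a box around $(x_1(f),x_2(f),x_3(f))$. There $F$ orders the first two variables as $F_{12}$ does, whatever the third may be. The same holds for the other two pairs, on a possibly smaller box. Debreu's theorem now supplies the $\alpha_i$. They are strictly increasing, and $\alpha_i+\alpha_j$ agrees with $F_{ij}$. Take $u_i=\alpha_i(x_i)-\alpha_i(x_i(f))$.

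(ii) Near $f$ we have $w=\alpha(u)$, $w'=\beta(u')$ and $w+w'=\gamma(u+u')$, where $\alpha,\beta,\gamma$ are continuous, strictly increasing, and zero at $0$. By (O), $\alpha(s)+\beta(t)=\gamma(s+t)$ for all small $s,t$. Setting $s$ or $t$ to zero shows that the three functions coincide near $0$. They are thus additive near $0$, and being continuous they are linear there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
In Steps 1--3 the point $f\in U$ is fixed, ``free'' means free at $f$, and $W=Q\setminus\{f\}$. Given finitely many free pairs, there is a single $z\in Q$ that completes each of them to a free triple. Indeed, $z$ need only avoid finitely many planes, and $n\ge3$.

\medskip\noindent\emph{Step 1: choosing the gauges.}
For a free pair $p,q$, call gauges $u$ for $p$ and $u'$ for $q$ \emph{matched} if $u+u'$ is a gauge for $(p+q)/2$. By Lemma~\ref{add}(i) with equal weights, every free triple carries three pairwise matched gauges. So every free pair has matched gauges, and by Lemma~\ref{add}(ii) they are unique up to a common positive factor.

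The gauges for $p$ that can be matched at $q$ are therefore the positive multiples of a single one. This set does not depend on $q$. For if $q'$ is another partner of $p$, choose $z$ completing both pairs; the two triples show that $q$ and $q'$ each give the same set as $z$. Call this set $R_p$.

Matching defines bijections $\tau_{pq}:R_p\to R_q$ with $\tau_{qp}=\tau_{pq}^{-1}$, and $\tau_{pq}=\tau_{zq}\circ\tau_{pz}$ whenever $p,q,z$ are free. Given a closed chain of free pairs, choose one $z$ completing them all. The composition of the maps $\tau$ around the chain then telescopes to the identity. Also, any two points of $W$ have a common partner. So we can start with one element of one $R_p$ and transport it unambiguously throughout $W$. We obtain gauges $u_p\in R_p$, for $p\in W$, such that $u_p,u_q$ are matched for every free pair.

\medskip\noindent\emph{Step 2: for every free pair, $u_{(p+q)/2}=\frac12(u_p+u_q)$.}
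Let $m=(p+q)/2$. Complete the pair with $z$, and apply Lemma~\ref{add}(i) with weights $1,1,2$ to get gauges $w_1,w_2,w_3$. Then $w_1,w_2$ are matched for $p,q$, so $w_1+w_2$ is a positive multiple of $u_p+u_q$. Also $w_1+w_2$ and $w_3$ are matched for $m,z$, so $w_1+w_2\in R_m$. Hence $u_m$ is a positive multiple of $u_p+u_q$.

To find the multiple, take any free triple $p_1,p_2,p_3$. Write $u_i=u_{p_i}$, $m_{ij}=(p_i+p_j)/2$ and $u_{m_{ij}}=c_{ij}(u_i+u_j)$. The free pairs $(p_1,m_{23})$ and $(m_{12},m_{13})$ have the same midpoint, so
\[
u_1+c_{23}(u_2+u_3)\ \sim_f\ c_{12}(u_1+u_2)+c_{13}(u_1+u_3).
\]
By (O), these two linear forms in $(u_1,u_2,u_3)$ have the same sign throughout a neighborhood of $0\in\R^3$. They are therefore proportional. On the right, the coefficient of $u_1$ is the sum of the other two. Hence $1=2c_{23}$. Every free pair can serve as $p_2,p_3$, so the step is proved.

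\medskip\noindent\emph{Step 3: $u_q$ is affine in $q$.}
Let $p,q\in W$ be distinct, let $t\in(0,1)$ be rational, and suppose that $r=tp+(1-t)q$ lies in $W$. We claim that
\begin{equation}\label{affine}
u_r=tu_p+(1-t)u_q .
\end{equation}
If $p,q$ are free, divide the segment into equal parts with $r$ as a division point. By Step 2 the gauges at the division points form an arithmetic progression, which gives \eqref{affine}. Otherwise the line through $p,q$ contains $f$. Choose $z\in Q$ off this line, and let $p',q',r'$ be the midpoints between $z$ and $p,q,r$. They lie on a parallel line that misses $f$, so \eqref{affine} holds for them. By Step 2, $u_{p'}=\frac12(u_p+u_z)$, and likewise for $q'$ and $r'$. Substitution gives \eqref{affine}.

Take an $n$-simplex $S\subseteq U\setminus\{f\}$ with rational vertices. There are continuous functions $a$ and $b=(b_1,\dots,b_n)$, defined near $f$, such that $u_q=a+q\cdot b$ at its $n+1$ vertices. By repeated use of \eqref{affine}, this formula holds at all rational points of $S$. For any other $q\in W$, take a rational $p$ inside $S$ and a rational $t$ so close to $1$ that $r\in S$. Then \eqref{affine} gives the formula at $q$.

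\medskip\noindent\emph{Step 4: patching.}
By a \emph{model} we mean a function $L(q,g)=a(g)+q\cdot b(g)$, with $a,b$ continuous on an open subset of $U$. It \emph{fits at $h$} if $L(q,\cdot)\sim_h D_q$ for all $q\in Q\setminus\{h\}$. We have shown that for each point of $U$ there is a model that fits at that point.

Let $T$ be the set of vertices and edge midpoints of a rational $n$-simplex in $U$, and let $h$ be interior to the simplex. Suppose two models satisfy $L(q,\cdot)\sim_h D_q\sim_h L'(q,\cdot)$ for all $q\in T$. Any two vertices are free at $h$. So Lemma~\ref{add}(ii), applied at $h$, gives
\[
L'(p,\cdot)-L'(p,h)=c_p\,\big(L(p,\cdot)-L(p,h)\big)
\]
near $h$ for each vertex $p$, with the same $c_p>0$ at the two ends of any edge. (The factor is determined by $p$, since by (O) a gauge is not identically zero near $h$.) Thus all the $c_p$ are equal. As models are affine in $q$, it follows that
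\begin{equation}\label{change}
L'(q,g)=cL(q,g)+\ell(q)\qquad\text{for all $q\in\R^n$ and all $g$ near $h$,}
\end{equation}
where $c>0$ and the affine function $\ell$ are uniquely determined.

This has two consequences. First, a model $L$ that fits at $f$ fits at all nearby points. To see this, choose the simplex around $f$. Since $T$ is finite, $L(q,\cdot)\sim_h D_q$ for all $q\in T$ and all $h$ near $f$. Then \eqref{change} relates $L$ to a model that fits at $h$, so $L$ fits at $h$. Second, two models that fit throughout a connected open set are related on all of it by a single pair $(c,\ell)$, since that pair is locally constant.

So $U$ is covered by balls that carry fitting models, and any model fitting near one point of such a ball extends uniquely to a model fitting on the whole ball. In other words, the germs of fitting models form a covering space of $U$. Since $U$ is simply connected, some model $L$ is defined and fits on all of $U$. It is unique up to \eqref{change}.

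\medskip\noindent\emph{Step 5: convexity.}
Let $q\ne g$ be rational points of $U$, and let $f\ne g$ lie on the segment between them. Condition (A1), with $f$ and $g$ interchanged, gives $D_g(g)<D_g(f)$. Since $f\in\conv\{q,g\}$, (A1) then forces $D_q(f)<D_q(g)$. Rational points are dense in the segment, so $D_q$ is nondecreasing along it as we move away from $q$. Because $L$ fits, $L(q,\cdot)$ is locally nondecreasing at each point of the segment other than $q$. Hence $L(q,q)\le L(q,g)$. By continuity, this inequality holds for all $q,g\in U$.

It follows that $\Phi(q)=-L(q,q)=\max_{g}\,(-L(q,g))$ is convex, with subgradient $-b(g)$ at $g$. The subgradient inequalities at $g$ and at $y$ give
\[
0\le\Phi(y)-\Phi(g)+b(g)\cdot(y-g)\le\big(b(g)-b(y)\big)\cdot(y-g).
\]
As $b$ is continuous, $\Phi$ is differentiable with $\nabla\Phi=-b$. So $L=B_\Phi$, and \eqref{local} holds.

If $\Phi$ were affine on a segment, it would have the same tangent hyperplane at all points of that segment, and every $L(q,\cdot)$ would be constant there. Take $n$ points free at the midpoint. Their functions $D_{p_j}$ would all be constant on the segment near the midpoint, contrary to Lemma~\ref{chart}(i). So $\Phi$ is strictly convex.

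Finally, a differentiable convex function has a continuous gradient. So if $\Psi$ also satisfies \eqref{local}, then $B_\Psi$ is a model that fits on $U$. Setting $q=g$ in \eqref{change} gives $\Psi=c\Phi-\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{global}]
After reflecting some coordinates, we may assume that $\alpha$ is strictly increasing in each. The same is then true of $\beta$, since it is true locally. Given $f$, the intermediate value theorem yields $t\in[\min_i f_i,\max_i f_i]$ with $\alpha(t\one)=\alpha(f)$. Both functions strictly increase along the diagonal, so it suffices to show that $\beta(t\one)=\beta(f)$.

Suppose $f\ne t\one$, and split $f-t\one=y^+-y^-$ into positive and negative parts. By strict monotonicity, neither part is zero. On $[0,1]^2$ consider the function
\[
(s,r)\mapsto\alpha(t\one+sy^+-ry^-).
\]
It is strictly decreasing in $r$, at least $\alpha(f)$ when $r=0$, and at most $\alpha(f)$ when $r=1$. So for each $s$ it equals $\alpha(f)$ at exactly one $r=r(s)$. The function $r(s)$ has a compact graph, hence is continuous, and $r(0)=0$, $r(1)=1$. We have found a path from $t\one$ to $f$ on which $\alpha$ is constant. Along it $\beta$ is locally constant, and therefore constant.
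\end{proof}

\section{Generalizations}

\subsection{Extreme estimates}\label{boundary}

Predd et al.\ allow the estimates $0$ and $1$, at the price of possibly infinite scores. The representation in Theorem~\ref{main}(d) carries over. We have $P(v,\cdot)=\psi_v\circ B_{\Phi_n}(v,\cdot)$, where $\psi_v$ is an increasing bijection between intervals. It extends to a homeomorphism between their closures in $[-\infty,\infty]$. So if $P(v,\cdot)$ extends continuously to $[0,1]^n$, with infinite values permitted, then so does $B_{\Phi_n}(v,\cdot)$, and the extensions agree.

\subsection{Fixed dimension}

\subsubsection{Events}

Theorem~\ref{main} concerns event vectors of all lengths. This is essential. \emph{For each fixed $n\ge4$ there is a smooth penalty on $n$ events that satisfies (R1), (R2), and statement (b) for all event vectors of length $n$, but is not equivalent to any $B_\Phi$.}

Let $H$ be the union of the hyperplanes spanned by vertices of the cube. Choose $f^\circ\in U_n\setminus H$. Obtain $g^\circ\in U_n$ from it by a small rotation in coordinates $3$ and $4$, in such a way that $g^\circ$ is not a permutation of $f^\circ$. Let $\chi$ be a smooth symmetric function, compactly supported in $U_n\setminus H$, with $\chi(f^\circ)=1$ and $\chi(g^\circ)=0$. Let $2\delta$ be the distance from its support to $H$. Put
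\[
P(0,f)=|f|^2+\epsilon\chi(f),\qquad P(v,f)=|v-f|^2\quad(v\ne0).
\]
Here $\epsilon>0$ is so small that (R1) holds and $\epsilon\chi$ has Lipschitz constant less than $\delta$. The difference $P(v,g^\circ)-P(v,f^\circ)$ vanishes at the unit vectors $e_1,e_2$ and at $e_1+e_2$, but not at $0$. No affine function of $v$ behaves in this way, so $P$ is not equivalent to any $B_\Phi$.

To verify (a), let $f\in\conv V$ and $g\ne f$, allowing both to lie in the closed cube. Put
\[
\Delta_v=|v-g|^2-|v-f|^2=|g-f|^2+2(f-v)\cdot(g-f).
\]
Some $v\in V$ has $\Delta_v\ge|g-f|^2$. This gives $P(v,g)>P(v,f)$ if $\chi(f)=\chi(g)$ or if $|g-f|\ge\delta$. In the remaining case $f$ is within $\delta$ of the support of $\chi$, so the open ball of radius $\delta$ about $f$ misses $H$. The boundary of $\conv V$ in $\R^n$ lies in $H$, so the ball lies in $\conv V$. Hence some $v\in V$ has $(f-v)\cdot(g-f)\ge\delta|g-f|$, and again $P(v,g)>P(v,f)$.

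The rest of (b) follows by a fixed-point argument, in the spirit of \citet{Joyce09}. Given $f\notin\conv V$, let $O_v$ be the relatively open set of $g\in\conv V$ that beat $f$ at $v$. What we have just proved shows that $\conv V'\subseteq\bigcup_{v\in V'}O_v$ for every $V'\subseteq V$. By the Knaster--Kuratowski--Mazurkiewicz lemma for open sets, such a family has a common point. Moving that point slightly toward the average of $V$ puts it in $U_n$.

\subsubsection{Random variables}

If outcomes range over a continuum, one fixed dimension is enough, and regularity is not needed.

\begin{thm}\label{continuum}
Let $U\subseteq\R^n$ be nonempty, open and convex, with $n\ge3$. Let $D:U\times U\to\R$ be continuous, with $\{f:D(q,f)\le D(q,g)\}$ compact for all $q,g\in U$. The following are equivalent.
\begin{enumerate}
\item[(a)] If $V\subseteq U$ is finite, $f\in\conv V$ and $g\ne f$, then $D(q,f)<D(q,g)$ for some $q\in V$.
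\item[(b)] There is a differentiable, strictly convex $\Phi$ on $U$ such that $D(q,\cdot)$ agrees with $d_\Phi(q,\cdot)$ for every $q\in U$.
\end{enumerate}
\end{thm}

\begin{proof}
Averaging shows that (b) implies (a). Assume (a). The functions $D(q,\cdot)$ with $q$ rational form an admissible family, so Proposition~\ref{rigid} supplies $\Phi$. Applying (a) with $V=\{g\}$ and $V=\{q,g\}$, as in Step 5, shows that $D(q,\cdot)$ strictly increases along each ray from $q$, for every $q\in U$. So does $B_\Phi(q,\cdot)$, which also satisfies (a).

By compactness, each level set of $D(q,\cdot)$ other than $\{q\}$ meets every such ray exactly once. Radial projection maps it homeomorphically onto a sphere, so it is connected. For rational $q$, \eqref{local} shows that $B_\Phi(q,\cdot)$ is constant on each level set. Comparing along one ray, we see that $D(q,\cdot)$ and $B_\Phi(q,\cdot)$ agree.

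For $f\ne g$, the function $q\mapsto B_\Phi(q,g)-B_\Phi(q,f)$ is affine and nonconstant. Approximating $q$ by rational points, we conclude that $B_\Phi(q,g)\ge B_\Phi(q,f)$ implies $D(q,g)\ge D(q,f)$ for every $q\in U$. If the first inequality is strict, it survives moving $g$ slightly toward $q$. That move lowers $D(q,g)$, so the second inequality is strict too.
\end{proof}

The bound $n\ge3$ is sharp, as Phelps's work on norms would suggest. On $\R^2$ let $D(q,f)=(q_1-f_1)^4+(q_2-f_2)^4$. If $g\neq f$ and $D(q,g)\le D(q,f)$, strict convexity gives $\sum_i(g_i-f_i)(q_i-f_i)^3>0$. With only two terms, this is equivalent to $\sum_i(g_i-f_i)^{1/3}(q_i-f_i)>0$. These $q$ lie in an open half-plane that omits $f$, so (a) holds. But the $q$ at which $(1,2)$ and $(-1,-2)$ tie form the curve $q_1^3+q_1+2q_2^3+8q_2=0$. This is not a line, so (b) fails.

\subsection{Open questions}

Our proof uses only the half of the domination theorem that protects coherent forecasts. We do not know whether the other half would serve equally well: if a regular penalty makes every incoherent forecast strongly dominated by a coherent one, must it be equivalent to a proper penalty? Nor do we know whether (R3) can be weakened to exact repetition, the case $w=v$. The general case enters only through (A2), at the end of the proof of Lemma~\ref{chart}.

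\end{document}
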